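# Tight Privacy Amplification by Averaging Locally Trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $M$ users each run $K$ steps of noisy gradient descent, and that secure aggregation reveals only the average of their final models. How private is this average? For $K=1$, the noises add up and the privacy parameter improves by a factor $\sqrt M$. For $K>1$, each noise passes through hidden, nonlinear updates before it is summed. We determine the worst-case privacy in this case, in every dimension. For smooth losses, convex or not, we give the exact Gaussian differential privacy parameter in closed form, and a nearly exact extension to Poisson subsampling. For arbitrary losses with clipped gradients, we determine the best attack advantage up to universal constants, together with an $(\epsilon,\delta)$ guarantee. The factor $\sqrt M$, which has been used to calibrate multi-step algorithms, is nearly correct for short local runs on smooth losses. Without smoothness, it can be lost entirely after two steps.

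## 1 INTRODUCTION

Private federated learning relies on two savings. First, users *save communication* by taking many gradient steps between synchronizations (McMahan et al., 2017). Second, they *save noise* through secure aggregation (Bonawitz et al., 2017): if only a sum is revealed, the noise of each user also protects the others.

Each saving is well understood alone. To combine them, it is tempting to treat $K$ local steps followed by one aggregation as $K$ aggregated Gaussian mechanisms. We call this the *pooling rule*. It would be justified if a user's gradients did not depend on that user's earlier noise. But they do, in two harmful ways. The other users may contract their noise away before it reaches the sum, and the user holding a sensitive record may magnify its influence. Ignoring the other users' noise is safe, but gives up the second saving.

We determine how much of that saving remains for the unmodified algorithm.

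- For $L$-smooth losses and step-size $\eta\le 1/L$, we compute the worst-case privacy exactly (Theorem 4.1). The pooling rule is accurate when $\eta LK\ll1$. The gain vanishes once $\eta LK\gg M$ for convex losses, and once $\eta LK\gg\log M$ for non-convex ones.
- With Poisson subsampling, a round is dominated by an explicit one-dimensional Gaussian mixture, which is nearly attained (Theorem 4.2).
- For arbitrary losses, we find the order of the amplification for all values of the parameters (Theorem 4.3). The main tool is a dimension-free lemma showing that a Gaussian walk with bounded drift has an exactly Gaussian component.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 gives numerical values, and Section 6 concludes. Complete proofs are in the appendix.

## 2 RELATED WORK

**Distributed noise & local updates.** Splitting noise among parties goes back to Dwork et al. (2006). Its analysis is direct when noise is added just before each summation (Kairouz et al., 2021; Feldman et al., 2026). Hu et al. (2020) and Noble et al. (2022) add noise at every local step, and account for it with versions of the pooling rule. Heikkilä (2025) singles out the combination of record-level privacy, local steps and secure aggregation as a gap, and also argues for a benefit from pooled noise. Our lower bounds show that the full benefit requires conditions on the losses or on the noise level. We make no claim about the other results of these papers.

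**Privacy with hidden iterates.** We use the following notion, where $\Phi$ is the standard normal distribution function.

**Definition 2.1** (Gaussian differential privacy, Dong et al., 2022). Let $G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$. Two laws $P,Q$ are *$\mu$-close* if $P(A)\le G_\mu(Q(A))$ for all events $A$. An algorithm is *$\mu$-GDP* if its output laws on any two neighboring datasets are $\mu$-close.

Replacing $G_\mu(\alpha)$ with $e^\epsilon\alpha+\delta$ gives $(\epsilon,\delta)$-DP.

For a *single* trajectory, amplification by iteration (Feldman et al., 2018) absorbs a discrepancy gradually into later noise. Bok et al. (2024) give its GDP form, which is exact for strongly convex losses. Shift Harnack inequalities bound the cost of translating the endpoint of a process (Wang, 2014; Altschuler and Chewi, 2024). Theorem 4.1 combines these two known couplings, and shows that their best combination is exactly optimal for an average.

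The Gaussian mixtures of Theorem 4.2 appear in Choquette-Choo et al. (2024) for linear mechanisms, and in Nasr et al. (2025) as a heuristic for the last iterate. Annamalai (2024) and Cebere et al. (2025) build non-convex losses that magnify a leak along one trajectory. Our lower bound for arbitrary losses uses this idea too.

**Amplification by shuffling.** A sum is a function of the shuffled messages, so shuffling bounds apply to it (Balle et al., 2019; Feldman et al., 2021). They are exponential in the local privacy parameter, and give nothing once it exceeds about $\log M$. Like these works, we split each user's law into a useful component and a remainder.

**Summary.** We know of no previous matching upper and lower bounds on the privacy of an average of several multi-step noisy trajectories.

## 3 AVERAGED NOISY LOCAL TRAINING

### 3.1 Learning Framework

There are $M\ge2$ users. In one round, each user $i$ starts from a public model $y_i^0=x\in\mathbb R^d$ and computes

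$$y_i^k=y_i^{k-1}-\eta\,g_{i,k}(y_i^{k-1})+\eta\sigma\,\xi_{i,k},\qquad k=1,\dots,K. \tag{1}$$

The $\xi_{i,k}$ are independent $\mathcal N(0,I_d)$ vectors. The map $g_{i,k}$ is the gradient that user $i$ uses at step $k$, and may vary with $k$. The standard example is an average of $R$ per-record gradients, each clipped to norm $C$ (Abadi et al., 2016). Only $\frac1M\sum_i y_i^K$ is released.

### 3.2 Privacy Model

Neighboring datasets $D,D'$ differ only at one user, whom we call user 1. We assume

$$\|g_{1,k}(y)-g'_{1,k}(y)\|\le\Delta\quad\text{for all }k,y.$$

In the standard example, replacing one record gives $\Delta=2C/R$. By composition, each local model is $\mu_{\rm loc}$-GDP, where

$$\mu_{\rm loc}=\Delta\sqrt K/\sigma .$$

The pooling rule asserts that the average is $(\mu_{\rm loc}/\sqrt M)$-GDP.

Over several rounds, the starting point and the maps may depend on earlier releases, but users carry no secret state other than their data. If some users collude with the observer, $M$ should count only the honest ones.

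## 4 THEORETICAL ANALYSIS

We treat smooth losses in Section 4.1, add subsampling in Section 4.2, and remove smoothness in Section 4.3.

### 4.1 Smooth Losses

**Assumption 1.** There are $L>0$ and $m\in[-L,L]$ such that $\eta\le1/L$ and every map $g=g_{i,k}$ satisfies

$$\Big\|g(y)-g(y')-\tfrac{L+m}2(y-y')\Big\|\le\tfrac{L-m}2\|y-y'\|\quad\text{for all }y,y'.$$

This holds for gradients of functions with curvature in $[m,L]$. For $m=-L$ it only says that $g$ is $L$-Lipschitz, so it covers clipped gradients of any $L$-smooth losses. With the convention $0^0=1$, set

$$a=1-\eta m,\qquad b=1-\eta L,\qquad V=(M-1)\sum_{j=0}^{K-1}b^{2j}.$$

**Theorem 4.1** (Exact privacy). *Under Assumption 1, one round is $\mu_*$-GDP, where*

$$\mu_*=\frac\Delta\sigma\,\max_{h\ge1}\ \frac{\sum_{j=0}^{K-1}w_j}{\sqrt{V+\sum_{j=0}^{K-1}w_j^2}},\qquad w_j=\min\{a^j,h\}.$$

*The releases of $T$ rounds are jointly $\sqrt T\mu_*$-GDP. Both values are attained by one-dimensional quadratic objectives. If $m\ge0$, then $w_j=a^j$ and these objectives do not depend on $k$.*

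**Sketch of proof.** We modify the noises so that the run on $D'$ has the same sum as the run on $D$. Users do not interact during a round, so we may process the whole trajectory of user 1 first. Its noise absorbs part of the discrepancy. The other users then know the remainder from their first step, and each translates its endpoint by an equal share. The best division of the cost coincides with the privacy of a linear system. See Appendix B.

Let $\tau=\eta LK$. The formula has three regimes, derived in Appendix B.3.

1. *Short runs.* If $\tau<1$, the pooling rule holds up to an explicit factor:
$$\mu_*\le\frac{e^\tau}{1-\tau}\cdot\frac{\mu_{\rm loc}}{\sqrt M}.$$
2. *Convex losses* ($m=0$). We have $\mu_*=\mu_{\rm loc}/\sqrt{M_{\rm eff}}$, where
$$M_{\rm eff}=1+\frac VK=\Theta\Big(1+\frac M{1+\tau}\Big).$$
3. *Non-convex losses* ($m=-L$). We have
$$\mu_*\ge\mu_{\rm loc}\Big(1-\frac{2+\ln M}\tau\Big).$$

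### 4.2 Data Subsampling

Now let $D$ contain one more record than $D'$, and let that record be used at each step with probability $q$. Thus

$$g_{1,k}=g'_{1,k}+B_kh_k,\qquad\sup_y\|h_k(y)\|\le\Delta,$$

where the $B_k$ are independent Bernoulli$(q)$ variables. The maps $g'_{i,k}$ may be random, independently of the $B_k$ and of the noise.

**Theorem 4.2** (Poisson subsampling). *Suppose that the $g'_{i,k}$ satisfy Assumption 1 almost surely. Let $P,Q$ be the laws of the release on $D,D'$, and let $N=\frac\Delta\sigma\sum_k a^{K-k}B_k$. Then, for every event $A$,*

$$P(A)\le\mathbb E\big[G_{N/\sqrt{V+1}}(Q(A))\big].$$

*That is, distinguishing $P$ from $Q$ is at least as hard as distinguishing $N+\mathcal N(0,V+1)$ from $\mathcal N(0,V+1)$. Quadratic objectives attain the same pair with variance $V+\sum_{j<K}a^{2j}$.*

For convex losses, the two variances differ by a factor $1+O((1+\tau)/M)$. Amplification by subsampling therefore operates at the pooled noise level, even if each user's own noise is too small to provide it. The bound composes over rounds (Dong et al., 2022).

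**On random batch sizes.** Suppose that per-record gradients are $L_0$-Lipschitz and batch sums are divided by $qR$. By the Chernoff bound, all the maps are $2L_0$-Lipschitz outside an event of probability at most $MKe^{-qR/3}$. This probability is added to $\delta$.

### 4.3 Arbitrary Losses

We return to the standard example, with $\Delta=2C/R$ and no condition on the losses. Define

$$K_{\rm eff}=\min\Big\{K,\ 1+\frac{\sigma^2}{C^2}\Big\},\qquad\beta=\frac{\sqrt K+KC/\sigma}{\sqrt{(M-1)K_{\rm eff}}}.$$

Let $\mathrm{Adv}$ be the supremum, over dimensions, losses and neighboring datasets, of the total variation distance between the two laws of the release. This is the best advantage of an attack that tries to tell the datasets apart.

**Theorem 4.3** (Arbitrary losses). *For all $M,K\ge2$, $R\ge1$ and $\eta,\sigma,C>0$,*

$$\mathrm{Adv}=\Theta\big(\min\{1,\mu_{\rm loc}\}\cdot\min\{1,\beta\}\big).$$

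*Moreover, if $0<\delta\le1/2$ and $\beta\sqrt{\ln(1/\delta)}\le c_0$, one round is $(\epsilon,\ \delta+e^{-(M-1)/8})$-DP with*

$$\epsilon=O\big(\min\{1,\mu_{\rm loc}\}\,\beta\sqrt{\ln(1/\delta)}\big).$$

*The constant $c_0>0$ and the implicit constants are universal.*

**Sketch of proof.** The previous coupling fails here, since an arbitrarily small translation can change a gradient by $2C$. We show instead that, in any prescribed direction and with probability $1/2$, each user's output contains an independent Gaussian worth $\Omega(K_{\rm eff})$ steps of noise. Every test on the average thus acts as a slowly varying function of the model of user 1. Gaussian concentration bounds the variance of this function, and local privacy then bounds the change in its mean. See Appendix C.

**Take-away messages.** For arbitrary losses, the amplification factor is $\beta$ in place of $1/\sqrt M$.

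1. If $\sigma\ge C\sqrt K$, then $\beta=\Theta(1/\sqrt M)$, and the pooling rule gives the right order.
2. If $\sigma\le C$, as is typical with large batches, amplification requires $M\gg(KC/\sigma)^2$. This is already so for $K=2$.
3. If $R=1$ and $\sigma\ge C$, then $\mathrm{Adv}=\Theta\big(\min\{1,(\mu_{\rm loc}+\mu_{\rm loc}^2)/\sqrt M\}\big)$. Amplification lasts until $\mu_{\rm loc}\approx M^{1/4}$, whereas shuffling bounds stop by $\mu_{\rm loc}\approx\sqrt{\log M}$.

## 5 NUMERICAL ILLUSTRATION

The table evaluates Theorem 4.1 for convex losses with $M=K=100$. The last row is the factor by which the pooling rule understates the worst-case privacy parameter.

| $\eta L$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| $M_{\rm eff}$ | 90.8 | 44.1 | 6.21 | 1.99 |
| $\mu_*\sqrt M/\mu_{\rm loc}$ | 1.05 | 1.51 | 4.01 | 7.09 |

Clipping does not remove these examples. Start at $x=0$ and give every record of the other users the loss $Ly^2/2$. Give user 1 one record with loss $\pm Cy$, and zero losses otherwise. If $R\to\infty$ with $\Delta=2C/R$ fixed, the probability that clipping acts tends to zero, and the values in the table are approached.

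## 6 CONCLUSION

We determined the privacy of an average of noisily trained models, exactly for smooth losses and up to constants for arbitrary ones. Some gaps remain. Theorem 4.2 credits user 1 with only its last noise vector. The constants in Theorem 4.3 are not optimized, and its lower bound matches the stated $\epsilon$ only up to the factor $\sqrt{\ln(1/\delta)}$. Finally, our composition over rounds does not cover users who keep secret state, such as control variates, because that state can reveal earlier noise.

## ORGANIZATION OF THE APPENDIX

Appendix A fixes notation and recalls standard facts. Appendix B proves Theorems 4.1 and 4.2. Appendix C proves Theorem 4.3.

## A PRELIMINARIES

**Normalization.** We measure models in units of $\eta\sigma$ and release the sum instead of the average. Then (1) reads

$$y_i^k=F_{i,k}(y_i^{k-1})+\xi_{i,k}.$$

The sensitivity of $F_{1,k}$ is $s=\Delta/\sigma$. Clipping gives $\|F_{i,k}(y)-y\|\le\gamma$, where $\gamma=C/\sigma$. Assumption 1 becomes

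$$\Big\|F(y)-F(y')-\tfrac{a+b}2(y-y')\Big\|\le\tfrac{a-b}2\|y-y'\|, \tag{2}$$

with $0\le b\le a$ and $\frac{a+b}2\le1$. In particular, $F$ is $a$-Lipschitz.

**Reminders on GDP.** We use the following facts (Dong et al., 2022).

- **(F1)** Closeness is symmetric and preserved by post-processing. The function $G_\mu$ is concave, so closeness is also preserved by mixing both sides with the same weights.
- **(F2)** The laws $\mathcal N(u,I)$ and $\mathcal N(0,I)$ are $\mu$-close if and only if $\mu\ge\|u\|$. Under adaptive composition, the squared parameters add.
- **(F3)** If $P,Q$ are $\mu$-close, then $\mathrm{TV}(P,Q)\le\min\{1,\mu\}$ and $\chi^2(P\|Q)\le e^{\mu^2}-1$.

We apply (F2) in the following form. Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors. Let $u_l$ be a function of $\xi_1,\dots,\xi_{l-1}$ with $\|u_l\|\le\theta_l$, for constants $\theta_l$. Then the laws of $(\xi_l+u_l)_l$ and $(\xi_l)_l$ are $(\sum_l\theta_l^2)^{1/2}$-close. Indeed, by induction, $u_l$ is also a function of the earlier shifted vectors.

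## B PROOFS FOR SMOOTH LOSSES

### B.1 Coupling Lemma

**Lemma B.1.** *Suppose that all the maps $F'_{i,k}$ satisfy (2), that $F_{i,k}=F'_{i,k}$ for $i\ge2$, and that $\sup_y\|F_{1,k}(y)-F'_{1,k}(y)\|\le s_k$. Let $\theta_1,\dots,\theta_K\ge0$ be such that the sequence*

$$p_0=0,\qquad p_k=ap_{k-1}+s_k-\theta_k$$

*is nonnegative. Then the laws of the two sums are $\mu$-close, where $\mu^2=\sum_k\theta_k^2+p_K^2/V$.*

**Proof.** Let $y$ be the run with maps $F$ and noises $\xi$. We construct a run $y'$ with maps $F'$ and noises $\xi+u$. Order the pairs $(i,k)$ by user first and by step second.

*Step 1: user 1.* Suppose inductively that $\|y_1^{k-1}-y_1'^{\,k-1}\|\le p_{k-1}$. The vector

$$z_k=F_{1,k}(y_1^{k-1})-F'_{1,k}(y_1'^{\,k-1})$$

has norm at most $s_k+ap_{k-1}=p_k+\theta_k$. Set $u_{1,k}=\frac{\theta_k}{p_k+\theta_k}z_k$, with $0/0=0$. Then $\|u_{1,k}\|\le\theta_k$, and the new discrepancy $z_k-u_{1,k}$ has norm at most $p_k$.

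*Step 2: the other users.* The vector $v=(y_1^K-y_1'^{\,K})/(M-1)$ depends only on the noise of user 1. Put

$$\lambda_k=\frac{M-1}V\,b^{K-k}\sum_{j<k}b^{2j}.$$

This sequence is nondecreasing from $\lambda_0=0$ to $\lambda_K=1$, and satisfies $\lambda_k-b\lambda_{k-1}=(M-1)b^{K-k}/V$. For $i\ge2$, set

$$u_{i,k}=\lambda_kv-\big[F_{i,k}(y_i^{k-1}+\lambda_{k-1}v)-F_{i,k}(y_i^{k-1})\big].$$

By induction, $y_i'^{\,k}=y_i^k+\lambda_kv$. Since $\lambda_k\ge\frac{a+b}2\lambda_{k-1}$, inequality (2) gives

$$\|u_{i,k}\|\le\Big(\lambda_k-\tfrac{a+b}2\lambda_{k-1}+\tfrac{a-b}2\lambda_{k-1}\Big)\|v\|=(\lambda_k-b\lambda_{k-1})\|v\|\le\frac{b^{K-k}p_K}V.$$

The squares of these bounds sum, over $i\ge2$ and $k$, to $p_K^2/V$.

*Step 3: conclusion.* By construction, $\sum_iy_i'^{\,K}=\sum_iy_i^K$. So the algorithm with maps $F'$ produces one output law when fed $\xi+u$, and the other when fed $\xi$. Each $u_{i,k}$ depends only on earlier noises in our order. Facts (F2) and (F1) conclude. ∎

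### B.2 Proof of Theorem 4.1

**Upper bound.** We apply Lemma B.1 with $s_k=s$ and $\theta_k=tw_{K-k}$. It suffices to find $h\ge1$ and $t\ge0$ such that

$$p_k\ge0\ \text{ for all }k,\qquad p_K=tV,\qquad t=\frac{s\sum_jw_j}{V+\sum_jw_j^2}. \tag{3}$$

The lemma then gives $\mu^2=t^2(V+\sum_jw_j^2)$, which is the square of the theorem's expression at this $h$.

*Case $a\le1$.* Here $w_j=a^j$. Define $t$ by (3). Then $p_K=s\sum_ja^j-t\sum_ja^{2j}=tV$. More generally,

$$p_k=s\sum_{j<k}a^j-ta^{K-k}\sum_{j<k}a^{2j}=\Big(\sum_{j<k}a^j\Big)\Big(s-t\,\frac{a^{K-k}+a^K}{1+a}\Big).$$

The last factor is nonincreasing in $k$ and nonnegative at $k=K$. Hence every $p_k$ is nonnegative.

*Case $a>1$.* By continuity, some $t\in(0,s)$ solves $\sum_{j<K}a^j(s-ta^j)_+=tV$. Take $h=s/t$. Then $\theta_k\le s$, so $p_k\ge0$, and

$$p_K=\sum_ja^j(s-tw_j)=tV.$$

Whenever $w_j\ne a^j$, we have $s-tw_j=0$. Therefore $\sum_jw_j(s-tw_j)=tV$, which is the last identity in (3).

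**Lower bound.** Fix any $h\ge1$ and take $d=1$. Let

$$F_{i,k}(y)=by\ \ (i\ge2),\qquad F'_{1,k}(y)=\alpha_ky,\qquad F_{1,k}(y)=\alpha_ky+s.$$

Choose $\alpha_k=a$ if $a\le1$, and $\alpha_k=w_{K-k+1}/w_{K-k}\in[1,a]$ otherwise. All slopes lie in $[b,a]$, so these are gradient steps on quadratics with curvature in $[m,L]$.

We have $\prod_{l>k}\alpha_l=w_{K-k}$. The two sums are thus Gaussian with common variance $V+\sum_jw_j^2$, and their means differ by $s\sum_jw_j$. By (F2), the expression at every $h$ is a lower bound on the GDP parameter. So the $h$ found above is a maximizer, and $\mu_*$ is exact.

**Several rounds.** The upper bound follows from (F2). In the instance above, subtract from each release its known linear dependence on the starting point. This invertible transformation leaves $T$ independent copies of the same Gaussian pair, which gives equality. ∎

### B.3 The Three Regimes

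Let $X=\sum_jw_j^2$. If $\tau<1$, then $X\le Ke^{2\tau}$ and $V\ge(M-1)K(1-\tau)^2$. By Cauchy–Schwarz,

$$\mu_*^2\le\mu_{\rm loc}^2\,\frac X{X+V}\le\frac{\mu_{\rm loc}^2\,e^{2\tau}}{M(1-\tau)^2}.$$

If $m=0$, then $w_j=1$, and $\sum_{j<K}b^{2j}=\Theta(\min\{K,1/(\eta L)\})$. This gives the second regime.

If $m=-L$, take $h=\sqrt M$. Since $\ln a\ge\eta L/2$, at most $(1+\ln M)/(\eta L)$ indices have $w_j<h$. Also $V\le M/(\eta L)$. Hence

$$\sum_jw_j\ge\sqrt M\,K\Big(1-\frac{1+\ln M}\tau\Big),\qquad X+V\le MK\Big(1+\frac1\tau\Big),$$

which gives the third regime.

### B.4 Proof of Theorem 4.2

Condition on the maps $g'_{i,k}$ and on $B=(B_1,\dots,B_K)$. Apply Lemma B.1 with $s_k=sB_k$, with $\theta_k=0$ for $k<K$, and with $\theta_K=N/(V+1)$. Then $p_K=NV/(V+1)$, and the lemma gives $\mu=N/\sqrt{V+1}$.

By (F1), we may average over the maps. The law $Q$ does not depend on $B$, so

$$P(A\mid B)\le G_{N/\sqrt{V+1}}(Q(A)).$$

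Averaging over $B$ proves the inequality. Its right-hand side is the power of the threshold test of level $Q(A)$ for the stated one-dimensional pair.

For the last claim, take $F_{i,k}(y)=by$ for $i\ge2$, $F'_{1,k}(y)=ay$ and $F_{1,k}(y)=ay+sB_k$. The sum is then shifted by $N$, and its noise has variance $V+\sum_{j<K}a^{2j}$. ∎

## C PROOFS FOR ARBITRARY LOSSES

Throughout, we translate so that $x=0$, and write $\varphi_v$ for the density of $\mathcal N(0,v)$.

### C.1 A Gaussian Component Survives Any Bounded Drift

Gaussian lower bounds on transition densities are classical (Aronson, 1967), as is the use of bridges and Jensen's inequality to prove them. Their constants depend on the dimension. We avoid this by asking for a pointwise bound in only one direction.

**Lemma C.1.** *Let $Z_k=\xi_k+u_k(Z_1,\dots,Z_{k-1})$ for $k=1,\dots,n$, where the $\xi_k$ are independent $\mathcal N(0,I_d)$ vectors and the $u_k$ are measurable with $\|u_k\|\le\gamma$. Suppose that $\kappa=\gamma\sqrt n\le1$, and let $Y=\sum_kZ_k$. For every unit vector $e$, there is a probability measure $\nu$ such that*

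$$\mathrm{Law}(Y)\ \ge\ \exp(-13\kappa)\cdot\Big(\nu*\mathcal N\big(0,\tfrac n{1+4\kappa}\,ee^\top\big)\Big).$$

**Proof.** Let $\mathbb E_0$ denote expectation when the $Z_k$ are independent standard Gaussians. The density of $Y$ with respect to $\mathcal N(0,nI_d)$ is

$$\ell(y)=\mathbb E_0\Big[\exp\Big(\sum_k\langle u_k,Z_k\rangle-\tfrac12\sum_k\|u_k\|^2\Big)\,\Big|\,Y=y\Big].$$

Write $j=n-k+1$ and $\Sigma_k=Z_k+\dots+Z_n$. By exchangeability, $\mathbb E_0[Z_k\mid Z_1,\dots,Z_{k-1},Y]=\Sigma_k/j$. Jensen's inequality gives

$$\ln\ell(y)\ge-\frac{\kappa^2}2-\sum_k\frac1j\,\mathbb E_0\big[|\langle u_k,\Sigma_k\rangle|\ \big|\ Y=y\big]. \tag{4}$$

Decompose $y=te+y^\perp$ with $y^\perp\perp e$, and put $z=t/\sqrt n$. We split $\Sigma_k$ in the same way.

*Step 1: the component along $e$.* Given $Y=y$, the variable $\langle\Sigma_k,e\rangle$ is Gaussian with mean $jt/n$ and variance at most $j$. Its contribution to the sum in (4) is at most

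$$\gamma\sum_{j=1}^n\Big(\frac{|t|}n+\frac1{\sqrt j}\Big)\le\kappa(|z|+2).$$

*Step 2: the orthogonal component.* Let $\omega_k=\langle u_k,\Sigma_k^\perp\rangle/(\gamma\sqrt j)$. Under $\mathbb E_0$ and given $Z_1,\dots,Z_{k-1}$, it is a centered Gaussian of variance at most 1. Hence

$$\rho_k(y^\perp):=\mathbb E_0\big[\exp(\omega_k^2/4)\mid Y^\perp=y^\perp\big]$$

satisfies $\rho_k\ge1$ and $\mathbb E_0\,\rho_k(Y^\perp)\le\sqrt2$.

The variable $\omega_k$ depends on the orthogonal components of all the increments, but on the $e$-components of only the first $k-1$. Conditioning further on $\langle Y,e\rangle=t$ multiplies the joint law of these arguments by

$$\frac{\varphi_j\big(t-\sum_{l<k}\langle Z_l,e\rangle\big)}{\varphi_n(t)}\le\sqrt{\frac nj}\,\exp(z^2/2).$$

Thus $\mathbb E_0[\exp(\omega_k^2/4)\mid Y=y]\le\sqrt{n/j}\,\exp(z^2/2)\,\rho_k(y^\perp)$. By Jensen's inequality,

$$\mathbb E_0\big[|\omega_k|\mid Y=y\big]\le\sqrt{2\ln(n/j)}+\sqrt2\,|z|+2\sqrt{\ln\rho_k(y^\perp)}.$$

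Multiply by $\gamma/\sqrt j$ and sum, using $\sum_jj^{-1/2}\le2\sqrt n$ and

$$\sum_{j=1}^n\sqrt{\frac{2\ln(n/j)}j}\le\int_0^n\sqrt{\frac{2\ln(n/r)}r}\,dr=2\sqrt{\pi n}.$$

The contribution to (4) is at most $\kappa\big(2\sqrt\pi+2\sqrt2|z|+J(y^\perp)\big)$, where

$$J=\frac2{\sqrt n}\sum_k\sqrt{\frac{\ln\rho_k}j},\qquad\mathbb E_0\,J(Y^\perp)\le4\sqrt{\ln\sqrt2}<2.4 .$$

*Step 3: conclusion.* Adding the contributions and using $4|z|\le2+2z^2$, we get

$$\ln\ell(y)\ge-\kappa\big(8.5+2z^2+J(y^\perp)\big).$$

Consequently,

$$\ell(y)\,\varphi_n(t)\ge\frac{\exp\big(-\kappa(8.5+J(y^\perp))\big)}{\sqrt{1+4\kappa}}\;\varphi_{n/(1+4\kappa)}(t).$$

After multiplication by the Gaussian density of $y^\perp$, the right-hand side is a product measure whose $e$-factor is the required Gaussian. By Jensen's inequality, its total mass is at least $\exp(-\kappa(8.5+2.4+2))\ge\exp(-13\kappa)$. ∎

**Lemma C.2.** *Let $S=\sum_{i\ge2}y_i^K$, $V_0=(M-1)K_{\rm eff}/6000$ and $\delta_M=\exp(-(M-1)/8)$. For every event $A$ and all $y,y'\in\mathbb R^d$,*

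$$\Pr(S+y\in A)\le G_{\|y-y'\|/\sqrt{V_0}}\big(\Pr(S+y'\in A)\big)+\delta_M .$$

**Proof.** Let $n=\min\{K,\lfloor1/(400\gamma^2)\rfloor\}$. Since $\max\{1,\lfloor r\rfloor\}\ge(1+r)/3$ for $r\ge0$, we have $\max\{1,n\}\ge K_{\rm eff}/1200$.

If $n=0$, the last noises of the $M-1$ users form an independent Gaussian of variance $M-1\ge V_0$. Facts (F1) and (F2) then suffice.

Otherwise, let $e$ be the direction of $y-y'$. Apply Lemma C.1 to the last $n$ steps of each user, conditionally on its earlier steps, and average over those steps. Here $\kappa\le1/20$, so $\exp(-13\kappa)\ge1/2$. Each user's output can therefore be generated by first tossing a fair coin. On heads, the output contains an independent Gaussian along $e$ of variance at least $n/1.2$.

The users are independent. By Hoeffding's inequality, at least $(M-1)/4$ coins show heads, except with probability $\delta_M$. Given such an outcome, $S$ contains an independent Gaussian along $e$ of variance at least $(M-1)n/5\ge V_0$. The conditional laws of $S+y$ and $S+y'$ are then $(\|y-y'\|/\sqrt{V_0})$-close. Averaging over the coins, by concavity of $G_\mu$, proves the lemma. ∎

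### C.2 Upper Bounds in Theorem 4.3

Let $Y,Y'$ be the final models of user 1 on $D,D'$, and let $P,Q$ be the laws of the sum. Write $\bar\mu=\min\{1,\mu_{\rm loc}\}$. Fix an event $A$ and let $f(y)=\Pr(S+y\in A)$, so that $P(A)=\mathbb Ef(Y)$ and $Q(A)=\mathbb Ef(Y')$.

*Step 1: regularizing the test.* Define

$$\psi(y)=\inf_{y'}\Big\{\Phi^{-1}(f(y'))+\frac{\|y-y'\|}{\sqrt{V_0}}\Big\},\qquad\tilde f=\Phi\circ\psi .$$

Lemma C.2 gives $\tilde f\le f\le\tilde f+\delta_M$. If $\psi$ is infinite somewhere, then $\tilde f$ is constant and only the $\delta_M$ terms below remain. Otherwise, $\psi$ is $V_0^{-1/2}$-Lipschitz.

*Step 2: concentration.* Both $Y$ and $Y'$ lie within $\gamma K$ of $W=\sum_k\xi_{1,k}\sim\mathcal N(0,KI_d)$. Let $\psi_0=\mathbb E\psi(W)$. By Gaussian concentration, each of $\zeta=\psi(Y)-\psi_0$ and $\zeta=\psi(Y')-\psi_0$ satisfies

$$|\zeta|\le78\beta\,(1+\Xi),\qquad\Pr(\Xi>r)\le2\exp(-r^2/2), \tag{5}$$

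where $\Xi=\sqrt{V_0/K}\,|\psi(W)-\psi_0|$.

*Step 3: using local privacy.* Let $\Gamma$ be the larger of the $L^2$ norms of $\tilde f(Y)-\Phi(\psi_0)$ and $\tilde f(Y')-\Phi(\psi_0)$. We claim that

$$\mathbb E\tilde f(Y)-\mathbb E\tilde f(Y')\le2\bar\mu\,\Gamma. \tag{6}$$

For $\mu_{\rm loc}\ge1$, this is the triangle inequality. For $\mu_{\rm loc}<1$, Cauchy–Schwarz and (F3) bound the left-hand side by $\sqrt{\exp(\mu_{\rm loc}^2)-1}\;\Gamma\le2\mu_{\rm loc}\Gamma$.

*Step 4: total variation.* Since $\Phi$ is 1-Lipschitz, (5) gives $\Gamma=O(\beta)$. The remainder $f-\tilde f$ contributes at most $\delta_M\mathrm{TV}(Y,Y')\le\delta_M\bar\mu$ to $P(A)-Q(A)$. Moreover, $\delta_M\le2/\sqrt{M-1}\le2\beta$. Hence $\mathrm{Adv}=O(\bar\mu\beta)$. Post-processing also gives $\mathrm{Adv}\le\bar\mu$.

*Step 5: differential privacy.* Let $r_0=\sqrt{2\ln(1/\delta)}$ and $\Lambda=1+r_0$. The function $\ln(\Phi+\delta)$ is $\Lambda$-Lipschitz. Indeed, $\varphi_1/\Phi\le\Lambda$ on $[-r_0,\infty)$ by the Mills ratio bound, and $\varphi_1\le\delta$ on $(-\infty,-r_0]$.

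Put $\alpha=\Phi(\psi_0)+\delta$. Then

$$|\Phi(\psi_0+\zeta)-\Phi(\psi_0)|\le\alpha\big(\exp(\Lambda|\zeta|)-1\big)\le\alpha\,\Lambda|\zeta|\exp(\Lambda|\zeta|).$$

If $78\Lambda\beta\le1$, then (5) gives $\Gamma\le C_1\Lambda\beta\alpha$ for a universal $C_1$. Choose $c_0$ small enough that this applies and that $\epsilon:=4C_1\bar\mu\Lambda\beta\le4C_1\Lambda\beta\le1$. Then

$$Q(A)+\delta\ge\mathbb E\tilde f(Y')+\delta\ge\alpha-\Gamma\ge\alpha/2 .$$

Combining this with (6),

$$P(A)\le Q(A)+\epsilon\,(Q(A)+\delta)+\delta_M\le\exp(\epsilon)\,Q(A)+\delta+\delta_M .\qquad∎$$

### C.3 Lower Bound in Theorem 4.3

We take $d=2$ and describe each record by its normalized negative gradient, which we call its drift.

*Step 1: the other users erase their noise.* Give all their records the separable Huber loss for which each coordinate evolves as

$$X_k=\mathrm{sign}(X_{k-1})\,(|X_{k-1}|-\gamma_1)_++\xi_k,\qquad X_0=0,\qquad\gamma_1=\gamma/\sqrt2 .$$

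The drift has norm at most $\gamma$, and $X_K$ is centered with $\mathbb EX_K^2\le K$. We show that $\mathbb EX_K^2\le6K_{\rm eff}$.

Let $H=(|X_{K-1}|-\gamma_1)_+$. Taylor's formula for $|\cdot|^3$ gives

$$\mathbb E|X_K|^3\le\mathbb E[H^3+3H]+2 .$$

Also $|X_{K-1}|^3\ge H^3+3\gamma_1H^2$. The chain $|X_k|$ is stochastically monotone and starts at 0, so $\mathbb E|X_K|^3\ge\mathbb E|X_{K-1}|^3$. Together, these give

$$3\gamma_1\mathbb EH^2\le3\sqrt{\mathbb EH^2}+2,\qquad\text{so}\qquad\sqrt{\mathbb EH^2}\le\max\Big\{1,\frac5{3\gamma_1}\Big\}.$$

Thus $\mathbb EX_K^2=1+\mathbb EH^2\le2+6/\gamma^2$, which proves the claim.

*Step 2: user 1 magnifies its record.* Its first record has drift $\gamma e_1$ in $D$ and zero in $D'$. Its other $R-1$ records have drift $\gamma\,\mathbf 1\{y^{(1)}>0\}\,e_2$.

This drift is a limit of smooth examples. Take the loss $-\gamma\,y^{(2)}\chi(y^{(1)})$, where $\chi$ is smooth, equals 0 on $(-\infty,r]$ and equals 1 on $[2r,\infty)$. The clipped run is unchanged unless some iterate has $y^{(1)}\in(0,2r)$, and the probability of this tends to 0 with $r$.

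Put $s_1=\gamma/R$ and $\hat\mu=\min\{1,s_1\sqrt K\}\ge\bar\mu/2$. Use the same noise on both datasets. Each coordinate of the sum then has the form $U+\Sigma$ on $D$ and $U'+\Sigma$ on $D'$. Here $0\le U'\le U\le\gamma K$, the variable $\Sigma$ is independent of $(U,U')$, and

$$\mathbb E\Sigma^2\le v:=K+6(M-1)K_{\rm eff}.$$

In the first coordinate, $U-U'=s_1K\ge\hat\mu\sqrt K$. In the second, if $R\ge2$,

$$\mathbb E(U-U')=(\gamma-s_1)\sum_{k=1}^{K-1}\Big(\Phi(s_1\sqrt k)-\frac12\Big)\ge\frac\gamma2\sum_{k=1}^{K-1}\frac{\hat\mu\,k}{3K}\ge\frac{\hat\mu\,\gamma K}{24}.$$

We used $\Phi(r)-\frac12\ge\frac13\min\{1,r\}$ and $K\ge2$. If $R=1$, the first coordinate already has gap $\gamma K$. In all cases, one coordinate satisfies

$$\mathbb E(U-U')\ge\hat\mu\,(\sqrt K+\gamma K)/25 .$$

*Step 3: the test.* Let $r_1=\gamma K+2\sqrt v$. Truncate that coordinate to $[-r_1,r_1]$ and divide by $2r_1$. This statistic is nondecreasing, and its range has length 1.

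By Chebyshev's inequality, $|\Sigma|\le2\sqrt v$ with probability at least $3/4$. On this event, which is independent of $(U,U')$, neither value is truncated. Therefore

$$\mathrm{Adv}\ge\frac{3\,\mathbb E(U-U')}{8r_1}.$$

Finally, $r_1\le5(\sqrt K+\gamma K)(1+1/\beta)$, so

$$\mathrm{Adv}\ge\frac{3\hat\mu}{1000}\cdot\frac\beta{1+\beta}=\Omega\big(\min\{1,\mu_{\rm loc}\}\cdot\min\{1,\beta\}\big).\qquad∎$$
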